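\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\io}{\ \mathrm{i.o.}}

\title{Criteria and exact rates for the convergence of running maxima of multidimensional random arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper deals with the centered maxima $Y_n=\max_{k\le n}X_k-a(\ln|n|)$, where $n\in\N^d$ and $|n|=n_1\cdots n_d$. For an increasing unbounded function $a$ with a regular derivative, the convergence of two explicit series is shown to be sufficient for $Y_n\to0$ almost surely. It is also necessary if the array is independent or has an interlaced maximal correlation coefficient less than one. The marginal distributions are arbitrary. For $\varphi$-subgaussian arrays with a power-type bound in $\ln|n|$ on their norms, the convergence is derived from two sharp tail conditions, and independence is replaced by a variance inequality. For independent arrays with locally comparable tails, the Robbins--Siegmund--Klass series criterion is extended to $\N^d$. It gives exact rates for independent Gaussian and Weibull-type arrays.
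\end{abstract}

\section{Introduction}

The purpose of this work is to decide when, and how fast, centered running maxima of a random array tend to zero. For sequences of independent identically distributed (i.i.d.) random variables this is the classical problem of almost sure stability of maxima, see Barndorff-Nielsen \cite{BN} and Resnick and Tomkins \cite{RT}.

Let $\{X_n,\ n\in\N^d\}$, $d\ge1$, be real random variables on one probability space, and let $\{a_n,\ n\in\N^d\}$ be constants. With the coordinatewise order on $\N^d$, put
\[
M_n=\max_{k\le n}X_k,\qquad Y_n=M_n-a_n,\qquad Y_n^{\pm}=\max(\pm Y_n,0).
\]
The earlier results closest to ours form three groups.
\begin{itemize}
\item[(1)] Stability criteria in the i.i.d.\ case are given in \cite{BN,RT} and, for multidimensional indices, by Li \cite{Li}.
\item[(2)] For i.i.d.\ sequences, lower classes of $M_n$ were described by Robbins and Siegmund \cite{RS} and in final form by Klass \cite{K84,K85}. Laws of the iterated and triple logarithm for maxima of sequences appear in \cite{AM,HH,Pi}.
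\item[(3)] Sufficient conditions for non-identically distributed $\varphi$-subgaussian variables were found by Giuliano, Ngamkham and Volodin \cite{GNV} for $d=1$, and by Al Hayek, Donhauzer, Giuliano, Olenko and Volodin \cite{ADGOV} for $d=2$.
\end{itemize}

Our starting point is the main result of \cite{ADGOV}, which gives $Y_n\to0$ a.s.\ for independent double arrays under three integral conditions. Necessity is not addressed there, and higher dimensions and dependent variables are left as open problems. Moreover, although the theorem is stated for a growing bound on the $\varphi$-subgaussian norms, its conditions can hold only when this bound is constant, see Remark~\ref{compare}.

The main results of the present paper are Theorems \ref{T1}--\ref{T5}. They hold for every $d$ and add the following to the results cited above:

- a necessary and sufficient condition for $Y_n\to0$ a.s., for regular centerings, arbitrary marginal distributions, and independent or weakly dependent arrays (Theorem~\ref{T1});

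- sharp conditions for $\varphi$-subgaussian arrays with a power-type bound in $\ln|n|$ on the norms. They are implied by the assumptions of the main result of \cite{ADGOV}, admit unbounded norms, and need only a variance inequality, which holds for instance under pairwise independence (Theorems~\ref{T2} and~\ref{T3});

- a series test for the event $\{M_n\le b_n$ infinitely often$\}$ for independent arrays with locally comparable tails. To our knowledge it is new for $d\ge2$ even in the i.i.d.\ case (Theorem~\ref{T4});

- exact upper and lower rates, with their constants, for independent Weibull-type arrays whose scales grow as a power of $\ln|n|$ (Theorem~\ref{T5}).

Section~\ref{s2} collects definitions, earlier results and lemmas. Convergence is treated in Section~\ref{s3} and its rate in Section~\ref{s4}. Section~\ref{s5} contains examples, and Section~\ref{s6} lists some remaining questions.

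We write $|n|=n_1\cdots n_d$ and $u_n=\ln|n|$, and $m\wedge n$ is the coordinatewise minimum. The abbreviation i.o.\ means ``for infinitely many indices''. The letter $C$ denotes positive constants that may change from line to line, and $x\asymp y$ means $C^{-1}y\le x\le Cy$. Finitely many undefined terms of a series are ignored.

\section{Definitions and preliminary results}\label{s2}

This section fixes the terminology, recalls the results to be improved, and proves the lemmas used later.

As in \cite{ADGOV}, limits of arrays are taken in the $\lim(\max)$ sense. Thus $n\to\infty$ means $\max_in_i\to\infty$, or equivalently $|n|\to\infty$.

\begin{definition}
An Orlicz $N$-function is an even convex function $\varphi$, strictly increasing on $[0,\infty)$, such that $\varphi(x)/x\to0$ as $x\to0$ and $\varphi(x)/x\to\infty$ as $x\to\infty$. A centered random variable $X$ is $\varphi$-subgaussian if
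\[
\tau_\varphi(X)=\inf\{\tau>0:\ Ee^{tX}\le e^{\varphi(\tau t)}\text{ for all }t\in\mathbb R\}<\infty .
\]
\end{definition}

The Young--Fenchel transform $\psi(x)=\sup_t(tx-\varphi(t))$ is again an $N$-function. We denote its non-decreasing right derivative by $q$, and its inverse on $[0,\infty)$ by $v=\psi^{-1}$. The function $v$ is concave and $v(0)=0$. By \cite[Lemma 4.3, p.~66]{BK},
\begin{equation}\label{tail}
P(X\ge\tau x)\le e^{-\psi(x)}\qquad\text{if } x,\tau>0\text{ and }\tau_\varphi(X)\le\tau .
\end{equation}

The setting of \cite{ADGOV} is
\begin{equation}\label{setting}
\tau_\varphi(X_n)\le g(u_n),\qquad a_n=a(u_n),\qquad a(u)=g(u)v(u),
\end{equation}
with a positive non-decreasing function $g$ on $[0,\infty)$. Theorems 1--3 of that paper give the following.

\begin{proposition}\label{PA}
Let $d=2$ and let \eqref{setting} hold. If for all small $\eps>0$
\begin{equation}\label{old1}
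\int_0^\infty\psi(x)q(x)\exp\Big(-\frac{\eps q(x)}{g(\psi(x)+\ln2)}\Big)dx<\infty,
\end{equation}
then $Y_n^+\to0$ a.s. Suppose also that the $X_n$ are independent and
$P(X_n<g(u_n)x)\le\exp(-C_0e^{-\kappa(x)})$ for $x>0$, where $C_0>0$ and $\kappa$ is positive, increasing, convex and differentiable. If for all small $\eps>0$
\begin{equation}\label{old2}
\int^\infty\exp\Big(-\frac{C_0y}2\exp\Big(-\kappa\Big(\frac{g(\ln y)}{g(0)}v(\ln y)-\frac{\eps}{g(\ln y)}\Big)\Big)\Big)dy<\infty
\end{equation}
and a third integral, involving $\kappa'$, is finite, then $Y_n\to0$ a.s.
\end{proposition}

Section~\ref{s4} extends the next theorem of Klass \cite{K85} to arrays. Neither proposition is used in our proofs.

\begin{proposition}\label{PB}
Let $d=1$ and let the $X_n$ be i.i.d. Let $b_n$ be non-decreasing, $p_n=P(X_1>b_n)\to0$ and $P(M_n\le b_n)\to0$. Then $P(M_n\le b_n\io)=1$ if and only if $\sum_np_ne^{-np_n}=\infty$.
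\end{proposition}

We shall use two weakenings of independence. In the following definition and in Lemma~\ref{Ldep}, distances between sets refer to the norm $\|z\|=\max_i|z_i|$.

\begin{definition}
The array satisfies condition (M) if there are $r\in\N$ and $\rho\in[0,1)$ such that
\[
|\operatorname{Cov}(U,V)|\le\rho\sqrt{\Var U\,\Var V}
\]
whenever $U$ and $V$ are bounded measurable functions of $\{X_k,k\in S\}$ and $\{X_k,k\in S'\}$ respectively, and the finite sets $S,S'$ are at distance at least $r$. It satisfies condition (V) if there is $C$ such that for all finite $S$ and all real $x$
\[
\Var\Big(\sum_{k\in S}\mathbf 1\{X_k\ge x\}\Big)\le C\sum_{k\in S}P(X_k\ge x).
\]
\end{definition}

Condition (M) says that the interlaced maximal correlation coefficient $\rho^*(r)$ is less than one for some $r$. No decay of this coefficient is required. Independent and finitely dependent arrays satisfy (M). Pairwise independent and pairwise negatively quadrant dependent arrays satisfy (V). The next lemma shows in particular that (M) implies (V). Its proof is the random signs argument of Bradley \cite{Br}.

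\begin{lemma}\label{Ldep}
Assume {\rm(M)}. Let each event $G_i$, $i\ge1$, be determined by $\{X_k,k\in S_i\}$, where $S_i$ is finite. Suppose that for every $i$ at most $N$ of the other sets $S_j$ are at distance less than $r$ from $S_i$. Then
\[
\Var\Big(\sum_{i\in I}\mathbf 1_{G_i}\Big)\le C\sum_{i\in I}P(G_i)
\]
for all finite $I$, with $C=C(N,\rho)$. If $\sum_iP(G_i)=\infty$, then $P(G_i\io)=1$.
\end{lemma}

\begin{proof}
Greedy colouring splits $I$ into $N+1$ classes such that the sets in one class are at distance at least $r$ from each other. So we may assume that $I$ is one class. Give its elements independent symmetric signs, and let $U$ and $V$ be the sums of the indicators with sign plus and minus. For every choice of signs,
\[
\Var(U+V)\le(1+\rho)(\Var U+\Var V)\le\frac{1+\rho}{1-\rho}\Var(U-V).
\]
The average of $\Var(U-V)$ over the signs is $\sum_I\Var\mathbf 1_{G_i}\le\sum_IP(G_i)$. This proves the inequality. By Chebyshev's inequality, fewer than $\frac12\sum_IP(G_i)$ of the events occur with probability at most $4C/\sum_IP(G_i)$, which gives the last claim.
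\end{proof}

The following standard fact is a version of \cite[Lemma 2]{ADGOV}.

\begin{lemma}\label{Lio}
If $b_n\to+\infty$ and $b_n$ is non-decreasing in each coordinate for large $|n|$, then $\{M_n>b_n\io\}=\{X_n>b_n\io\}$.
\end{lemma}

\begin{proof}
One inclusion follows from $X_n\le M_n$. Conversely, if $N$ is large and $X_k\le b_k$ for all $|k|\ge N$, then $M_n\le\max(b_n,\max_{|k|<N}X_k)=b_n$ for large $|n|$.
\end{proof}

For $m,n\in\N^d$ and $L>0$ put
\[
\Delta(m,n)=\max_i|\ln m_i-\ln n_i|,\qquad B(n,L)=\{m\in\N^d:\Delta(m,n)\le1/L\},
\]
\begin{equation}\label{weights}
\omega_n(L)=\prod_{i:\ n_i\ge2}\min\Big(1,\frac L{n_i}\Big).
\end{equation}
The set $B(n,L)$ is a finite box. For $L\ge1$ the product in \eqref{weights} may be taken over all $i$. Clearly,
\begin{equation}\label{scale}
\omega_n(L')\le\max(1,L'/L)^d\,\omega_n(L).
\end{equation}

\begin{lemma}\label{Lw}
For all $n\in\N^d$ and $L>0$, with $B=B(n,L)$,
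\[
\sum_{m\in B}\omega_m(L)\le3^d,\qquad
\sum_{m\in B,\ m\ge n}\omega_m(L)\ge1,\qquad
\sum_{m\in B,\ m\le n}\omega_m(L)\ge2^{-d}.
\]
\end{lemma}

\begin{proof}
The sums factorize, so let $d=1$ and $B=\{k_0,\dots,k_1\}$. The first sum is at most $1+L\ln(k_1/k_0)\le3$. The other two bounds are obvious if one of the terms equals 1. Otherwise each term is $L/m$ with $m\ge2$. Then the second sum is at least $L\ln((k_1+1)/n)\ge1$. The third is at least $\frac L2\sum_{m=k_0}^n(m-1)^{-1}\ge\frac L2\ln(n/(k_0-1))\ge\frac12$.
\end{proof}

\begin{lemma}\label{Ls}
The series $\sum_n|n|^{-1}u_n^{-c}(\ln u_n)^{-c'}$ converges if and only if $c>d$, or $c=d$ and $c'>1$. The same holds for the sum over $\Gamma=\{n:\min_in_i\ge|n|^{1/(2d)}\}$.
\end{lemma}

\begin{proof}
Let $U=2^j$. The sum of $|n|^{-1}$ over $U\le u_n<2U$ is at most $(1+2U)^d$. The cubes $[e^U,e^{2U})^d$ are disjoint, and their lattice points belong to $\Gamma$. On such a cube $u_n\asymp U$, and the sum of $|n|^{-1}$ is at least $(U-1)^d$. So both series behave as $\sum_j2^{j(d-c)}j^{-c'}$.
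\end{proof}

\section{On convergence of running maxima of multidimensional arrays}\label{s3}

We first prove the general criterion and then turn to $\varphi$-subgaussian arrays.

\begin{definition}
A function $a$ on $[0,\infty)$ is a regular centering if $a(u)\to+\infty$ and, on some half-line $[u^*,\infty)$, it is an indefinite integral of a positive function $a'$ such that, for some $H\ge1$,
\begin{equation}\label{reg}
a'(t)\le Ha'(u)\qquad\text{whenever}\quad\min\big(|t-u|,\,|a(t)-a(u)|\big)\le1 .
\end{equation}
\end{definition}

The growth of the norms in \eqref{setting} will be controlled by the assumption
\begin{equation}\label{growth}
u^{-\beta}g(u)\ \text{ is non-increasing on $[1,\infty)$ for some }\beta\ge0 .
\end{equation}

\begin{remark}
The centering $a=gv$ is regular if $g$ is constant and $q(x+1)\le Cq(x)$ for large $x$, because $v'=1/q(v)$. It is also regular if \eqref{growth} holds and $\psi(2x)\le C\psi(x)$ for large $x$. Indeed, then $0\le g'(u)\le\beta g(u)/u$ and $xq(x)\asymp\psi(x)$. Hence $a'(u)\asymp a(u)/u$, $a(2u)\asymp a(u)$ and $a(2u)-a(u)\to\infty$, which gives \eqref{reg}.
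\end{remark}

\begin{theorem}\label{T1}
Let $a$ be a regular centering and $a_n=a(u_n)$. Consider the conditions
\begin{gather}
\sum_{n\in\N^d}P(X_n>a_n+\eps)<\infty\quad\text{for all }\eps>0,\label{S1}\\
\sum_{n\in\N^d}\omega_n\big(a'(u_n)\big)\,P(M_n<a_n-\eps)<\infty\quad\text{for all }\eps>0.\label{S2}
\end{gather}
\begin{itemize}
\item[(i)] For any array, \eqref{S1} implies $Y_n^+\to0$ a.s., and \eqref{S2} implies $Y_n^-\to0$ a.s.
\item[(ii)] If the array satisfies {\rm(M)}, then $Y_n\to0$ a.s.\ if and only if \eqref{S1} and \eqref{S2} hold. If one of them fails, then $P(Y_n\to0)=0$.
\end{itemize}
\end{theorem}

\begin{remark}
For independent arrays the probability in \eqref{S2} is $\prod_{k\le n}P(X_k<a_n-\eps)$, so the criterion involves only the marginal distributions. For $a(u)=\sqrt{2u}$ the weight is $|n|^{-1}(2\ln|n|)^{-j/2}$, where $j$ is the number of coordinates of $n$ greater than 1. The proof in \cite{ADGOV} requires the series \eqref{S2} to converge with weight 1. The reduction to almost disjoint blocks below is in the spirit of Prokhorov's criterion for the strong law of large numbers \cite{Pr}.
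\end{remark}

\begin{proof}
The assertion on $Y_n^+$ follows from Lemma~\ref{Lio} and the Borel--Cantelli lemma.

\emph{Step 1: a net.} Redefine $a$ on $[0,u^*)$ as its linear continuation with slope $a'(u^*)$. This changes finitely many $a_n$ and makes \eqref{reg} valid on $[0,\infty)$. If $|a(t)-a(u)|\le1$, then \eqref{reg} gives
\begin{equation}\label{bilip}
H^{-1}a'(u)|t-u|\le|a(t)-a(u)|\le Ha'(u)|t-u| .
\end{equation}
Also, $Ha'(u)|t-u|\le1$ implies $|a(t)-a(u)|\le1$. Otherwise \eqref{bilip} would fail at the point $t'$ strictly between $u$ and $t$ with $|a(t')-a(u)|=1$.

Put $\ell_n=a'(u_n)$. Fix $\eps\in(0,1/2]$ and let $\delta=\eps/(3dH)$. Since $|u_m-u_p|\le d\Delta(m,p)$, for $j=1,2$ we obtain
\begin{equation}\label{near}
\Delta(m,p)\le j\delta/\ell_p\quad\Longrightarrow\quad|a_m-a_p|\le j\eps/3,\qquad H^{-1}\le\ell_m/\ell_p\le H .
\end{equation}
Let $\mathcal N\subset\N^d$ be a maximal set such that $\max(\ell_p,\ell_{p'})\Delta(p,p')>\delta$ for all distinct $p,p'\in\mathcal N$. By maximality, the boxes $B_p=B(p,\ell_p/\delta)$, $p\in\mathcal N$, cover $\N^d$. Comparing volumes in logarithmic coordinates gives the following packing property.
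\begin{itemize}
\item[(P)] For $K,\ell>0$, the number of points $p\in\mathcal N$ with $\ell_p\le K\ell$ in a set of $\Delta$-diameter at most $K/\ell$ is bounded in terms of $K,\delta,d$ only.
\end{itemize}
Denote the least element of $B_p$ by $\underline p$, and put
\[
E_p=\bigcup_{n\in B_p}\{Y_n<-2\eps\}.
\]

\emph{Step 2: sufficiency.} Let $B_p'=\{m\in B(\underline p,\ell_p/\delta):m\le\underline p\}$. If $m\in B_p'$ and $n\in B_p$, then $M_m\le M_n$, and $a_n\le a_m+\eps$ by \eqref{near}. Hence $E_p\subset\{Y_m<-\eps\}$ for all $m\in B_p'$. By Lemma~\ref{Lw}, \eqref{scale} and \eqref{near},
\[
P(E_p)\le2^d\sum_{m\in B_p'}\omega_m(\ell_p/\delta)P(Y_m<-\eps)\le C\sum_{m\in B_p'}\omega_m(\ell_m)P(Y_m<-\eps).
\]
If $m\in B_p'$, then $\ell_p\le H\ell_m$ and $\Delta(m,p)\le2\delta H/\ell_m$. By (P), each $m$ belongs to a bounded number of the sets $B_p'$. So \eqref{S2} gives $\sum_pP(E_p)<\infty$. The boxes $B_p$ are finite and cover $\N^d$, hence $P(Y_n<-2\eps\io)=0$. This proves (i).

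\emph{Step 3: necessity.} Assume (M) and $P(Y_n\to0)>0$. On $\{Y_n\to0\}$ only finitely many of the events in \eqref{S1} occur, so \eqref{S1} follows from Lemma~\ref{Ldep}. For $p\in\mathcal N$ define
\[
R_p=\{k\le\underline p:\ a_k\ge a_p-1\},\qquad G_p=\{X_k\le a_p-\eps\text{ for all }k\in R_p\}.
\]
By \eqref{near}, $E_p\subset G_p$, and $\ell_n\le\ell_p/\delta$ for $n\in B_p$. Lemma~\ref{Lw} therefore yields
\begin{equation}\label{toG}
\sum_n\omega_n(\ell_n)P(Y_n<-2\eps)\le3^d\sum_{p\in\mathcal N}P(G_p).
\end{equation}

Consider an outcome for which $Y_n\to0$. Then $X_k\le a_k+1/2$ with finitely many exceptions. As $a_p\to\infty$, for large $|p|$ all $k$ with $a_k<a_p-1$ satisfy $X_k\le a_p-1/2\le a_p-\eps$. For such $p$ the occurrence of $G_p$ implies $Y_{\underline p}\le-2\eps/3$. Since $\underline p\to\infty$ by \eqref{near}, only finitely many $G_p$ occur. Thus $P(G_p\io)<1$.

It remains to check that Lemma~\ref{Ldep} applies to the sets $R_p$. It will then show that the right-hand side of \eqref{toG} is finite, which proves \eqref{S2}. If $k\in R_p$, then $k\le p$ and $|a_k-a_p|\le1$. So by \eqref{reg} and \eqref{bilip},
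\begin{equation}\label{Rp}
\ell_k\asymp\ell_p,\qquad\Delta(k,p)\le u_p-u_k\le H/\ell_p .
\end{equation}
Fix $p$ and $z\in\mathbb Z^d$ with $\|z\|<r$, and let $R=(R_p+z)\cap\N^d$. If $k+z\in R$, then $\Delta(k,k+z)\le\ln r$, and repeated use of \eqref{reg} gives $\ell_{k+z}\asymp\ell_k\asymp\ell_p$. Next, $1/(x+z_i)\le r/x$ when $x\ge1$ and $x+z_i\ge1$. Integration shows that the shift by $z$ increases $\Delta$-distances at most by the factor $r$. So the $\Delta$-diameter of $R$ is at most $2rH/\ell_p$.

Now apply \eqref{Rp} to the points $p'\in\mathcal N$ for which $R_{p'}$ meets $R$. All of them have $\ell_{p'}\asymp\ell_p$, and they form a set of $\Delta$-diameter at most $C/\ell_p$. By (P) their number is bounded uniformly in $p$. There are only $(2r-1)^d$ vectors $z$, so the assumption of Lemma~\ref{Ldep} holds.
\end{proof}

We now return to the setting \eqref{setting}, with an arbitrary $N$-function $\varphi$. The natural scale of $Y_n$ is $s(u_n)$, where
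\[
s(u)=\frac{g(u)}{q(v(u))}.
\]

\begin{theorem}\label{T2}
If
\begin{equation}\label{G}
\lim_{u\to\infty}s(u)\ln u=0,
\end{equation}
then $Y_n^+\to0$ a.s.\ for every array satisfying \eqref{setting}. Conversely, let \eqref{growth} hold and $\liminf_{t\to0}\varphi(t)/t^2>0$. If $Y_n^+\to0$ a.s.\ for every independent array satisfying \eqref{setting}, then \eqref{G} holds.
\end{theorem}

The assumption on $\varphi$ near zero excludes only a trivial case. Without it, the expansion of $Ee^{tX}$ at $t=0$ shows that every $\varphi$-subgaussian variable vanishes.

\begin{proof}
Fix $\eps>0$ and put $x_n=v(u_n)+\eps/g(u_n)$. By convexity and \eqref{G},
\[
\psi(x_n)\ge u_n+\eps/s(u_n)\ge u_n+(d+1)\ln u_n
\]
for large $|n|$. By \eqref{tail}, $P(X_n\ge a_n+\eps)\le|n|^{-1}u_n^{-d-1}$. Lemmas~\ref{Ls} and~\ref{Lio} give the first claim.

For the converse, choose $c>0$ such that $c\le1-e^{-\varphi(1)}$ and $ce^{\varphi(1)}t^2\le\varphi(t)$ for $|t|\le1$. Let $\xi$ take each of the values $\pm x$, $x>0$, with probability $p/2$, where $p\le ce^{-\psi(x)}$, and let $\xi=0$ otherwise. We use the inequality $|t|x\le\varphi(t)+\psi(x)$, and $\cosh tx-1\le t^2e^x$ for $|t|\le1$. They give
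\[
Ee^{t\xi}=1+p(\cosh tx-1)\le
\begin{cases}1+ce^{\varphi(t)},&|t|\ge1,\\ 1+ce^{\varphi(1)}t^2,&|t|\le1.\end{cases}
\]
Both bounds are at most $e^{\varphi(t)}$, so $\tau_\varphi(\xi)\le1$. Take independent $\xi_n$ of this form with $x=x_n$ and $p=ce^{-\psi(x_n)}$, and put $X_n=g(u_n)\xi_n$. If $\xi_n=x_n$, then $Y_n\ge\eps$. So the second Borel--Cantelli lemma implies $\sum_ne^{-\psi(x_n)}<\infty$.

Suppose that $u$ is large and $s(u)\ln u>4^\beta\eps$. Put $Q=q(v(u))$. For $t\in[u/4,u/2]$, condition \eqref{growth} and the convexity of $\psi$ give
\[
\frac{\eps Q}{g(t)}\le\frac{4^\beta\eps}{s(u)}<\ln u<u-t\le Q\,(v(u)-v(t)).
\]
Hence $v(t)+\eps/g(t)\le v(u)$, and therefore
\[
\psi\big(v(t)+\eps/g(t)\big)\le t+\eps Q/g(t)\le t+\ln u .
\]
Thus the indices $n=(N,1,\dots,1)$ with $u/4\le\ln N\le u/2$ contribute at least $(u/4-1)/u$ to the convergent series $\sum_ne^{-\psi(x_n)}$. This is impossible for large $u$. So $\limsup_{u\to\infty} s(u)\ln u\le4^\beta\eps$ for every $\eps>0$.
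\end{proof}

\begin{theorem}\label{T3}
Assume \eqref{setting}, \eqref{growth} and \eqref{G}. Let $\kappa$ be any real function, and consider the condition
\begin{equation}\label{K}
\text{for every }\eps>0,\qquad\kappa\big(v(u)-\eps/g(u)\big)\le u\quad\text{for all large }u .
\end{equation}
\begin{itemize}
\item[(i)] Let the array satisfy {\rm(V)}, and let $P(X_n\ge g(u_n)x)\ge ce^{-\kappa(x)}$ for some $c,x_0>0$, all $n$ and all $x\ge x_0$. Then \eqref{K} implies $Y_n\to0$ a.s.
\item[(ii)] Let $P(X_n\ge g(u_n)x)\le Ce^{-\kappa(x)}$ for some $C,x_0>0$, all $n$ and all $x\ge x_0$. If \eqref{K} fails, then $Y_n$ does not tend to $0$ even in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L>0$ be fixed and $u'=u-L\ln u$. By \eqref{growth}, convexity and \eqref{G}, as $u\to\infty$,
\begin{equation}\label{shift}
\frac{g(u)}{g(u')}\to1,\qquad0\le g(u)\big(v(u)-v(u')\big)\le\frac{g(u)}{g(u')}\,s(u')L\ln u\to0 .
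\end{equation}

(i) By Theorem~\ref{T2} it is enough to consider $Y_n^-$. Fix $\eps>0$ and take $L=d(2\beta+3)+2$. Note that $u^{-\beta-1}a(u)$ is non-increasing on $[1,\infty)$, so $a(u)\le Cu^{\beta+1}$ there.

For a large integer $J$ put $\delta=J^{-\beta-1}$. Split the indices with $J\le u_n<J+1$ into classes according to the values $\lfloor\delta^{-1}\ln n_i\rfloor$, $i=1,\dots,d$. There are at most $CJ^{d(\beta+2)}$ classes. Fix one, let $m$ be its coordinatewise minimum, and put
\[
u=u_m,\qquad S=\{k:(1-\delta)m\le k\le m\},\qquad x=v(u')-\eps/g(u').
\]
The set $S$ has at least $\delta^de^u$ elements. If $k\in S$ and $n$ is in the class, then $k\le n$ and $u-2d\delta\le u_k\le u_n\le u+d\delta$. Since $a(u)\delta/u=O(1/J)$, the growth bounds and \eqref{shift} give, uniformly as $J\to\infty$,
\begin{gather*}
a_n\le a(u)(1+d\delta/u)^{\beta+1}=a(u)+o(1),\\
g(u_k)x\ge(1-2d\delta/u)^\beta g(u)x=a(u)-\eps+o(1).
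\end{gather*}
By \eqref{K}, $\kappa(x)\le u'$. So for large $J$ the variable $Z=\sum_{k\in S}\mathbf 1\{X_k\ge a(u)-2\eps\}$ satisfies
\[
EZ\ge c\,\delta^de^{u-u'}=c\,\delta^du^L .
\]
If $Z>0$, then $Y_n\ge-3\eps$ for every $n$ in the class. By (V) and Chebyshev's inequality, $P(Z=0)\le C/EZ\le CJ^{d(\beta+1)-L}$. The sum of these bounds over all classes with a given $J$ is at most $CJ^{-2}$. Hence $P(Y_n<-3\eps\io)=0$.

(ii) There are $\eps>0$ and arbitrarily large $u$ such that $x=v(u)-\eps/g(u)$ satisfies $\kappa(x)>u$. Take $n=(\lceil e^u/u\rceil,1,\dots,1)$, so that $u-\ln u\le u_n\le u$. By \eqref{shift} with $L=1$, for all $k\le n$,
\[
g(u_k)x\le g(u_n)x=a_n-\eps+o(1).
\]
Therefore $P(Y_n\ge-\eps/2)\le C|n|e^{-u}\to0$ along these indices.
\end{proof}

\begin{remark}\label{compare}
Theorem~\ref{T3}(i) contains the two-sided statement of Proposition~\ref{PA}, for the following reasons.

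(a) The assumptions of that statement force $g$ to be constant. They imply $P(X_n\ge g(u_n)x)\ge ce^{-\kappa(x)}$ for some $c>0$, so $e^{-\kappa}\le Ce^{-\psi}$ by \eqref{tail}. If $g$ is not constant, the argument of $\kappa$ in \eqref{old2} eventually exceeds $(1+\eta)v(\ln y)$ for some $\eta>0$. Since $\psi((1+\eta)x)\ge(1+\eta)\psi(x)$, the integrand is then at least $\exp(-Cy^{-\eta})$, and the integral diverges.

(b) Under \eqref{growth}, conditions \eqref{old1} and \eqref{G} are equivalent. The substitution $t=\psi(x)$ turns the integrand into $t\exp(-\eps q(v(t))/g(t+\ln2))$, which is integrable under \eqref{G}. Its integral over $[u/2,u]$ is at least $\frac14u^2\exp(-2^\beta\eps/s(u))$, which gives the converse.

(c) If $g$ is constant, $\kappa$ is increasing and \eqref{K} fails, then for all small $\eps$ the integrand in \eqref{old2} is at least $e^{-C_0}$ on $[e^u,2e^u]$ for arbitrarily large $u$. So \eqref{old2} implies \eqref{K}.

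In particular, the third integral condition and the convexity of $\kappa$ can be dropped from Proposition~\ref{PA}, and pairwise independence is enough.
\end{remark}

\section{On exact convergence rates for independent arrays}\label{s4}

In this section the variables $X_n$ are independent. Upper classes for $M_n$ are given by Lemma~\ref{Lio} and the Borel--Cantelli lemmas, so the problem is to find the lower classes. For real thresholds $b_n$ put
\[
h_k(x)=-\ln P(X_k\le x),\qquad\lambda_n=\sum_{k\le n}h_k(b_n).
\]
Then $P(M_n\le b_n)=e^{-\lambda_n}$. We say that the tails are locally comparable if there is $H\ge1$ such that, for all large $|n|$, $\lambda_n<\infty$ and
\begin{equation}\label{R}
h_k(b_n)\le\frac{H\lambda_n}{|n|}\ \text{ for }k\le n,\qquad
h_k(b_n)\ge\frac{\lambda_n}{H|n|}\ \text{ if }\frac{n_i}2<k_i\le n_i\text{ for all }i .
\end{equation}
For i.i.d.\ arrays \eqref{R} holds with $H=1$.

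\begin{theorem}\label{T4}
Let the array be independent with locally comparable tails. Let $b_n$ be non-decreasing in each coordinate for large $|n|$, let $P(X_k>b_n)\to0$ for every fixed $k$, and let $\lambda_n\to\infty$. Then $P(M_n\le b_n\io)$ equals $0$ if the series
\begin{equation}\label{Klass}
\sum_{n\in\N^d}e^{-\lambda_n}\prod_{i=1}^d\min\Big(1,\frac{\lambda_n}{n_i}\Big)
\end{equation}
converges, and equals $1$ if it diverges.
\end{theorem}

\begin{remark}
For an i.i.d.\ sequence, \eqref{Klass} is the series of Proposition~\ref{PB} with $-\ln(1-p_n)$ in place of $p_n$. The thresholds need not be functions of $|n|$, and $\lambda_n$ need not be monotone. The scheme of the proof, thinning followed by a second moment estimate, is the classical one for sequences, cf.\ \cite{K84,RS}. As $\N^d$ is not linearly ordered, we thin each level set of $\lambda_n$ separately.
\end{remark}

\begin{proof}
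We consider only indices with $|n|\ge N_0$, where $N_0$ is so large that the assumptions hold and $\lambda_n\ge1$. Put $A_n=\{M_n\le b_n\}$ and call $l=\lfloor\lambda_n\rfloor$ the level of $n$. Split the indices of level $l$ into classes according to the values $\lfloor l\ln n_i\rfloor$, $i=1,\dots,d$. Each class is finite. In each class choose an index with the largest threshold, and let $\mathcal R$ be the set of these representatives. For all $m\in\N^d$ and $y\ge0$,
\begin{equation}\label{count}
\#\{n\in\mathcal R\text{ of level }l:\ l\Delta(m,n)\le y\}\le(2y+2)^d .
\end{equation}
Let $\Sigma=\sum_{n\in\mathcal R}e^{-\lambda_n}$.

\emph{Step 1: if $\Sigma<\infty$, then $P(A_n\io)=0$.} Consider a class of level $l$ with representative $n$ and coordinatewise minimum $\underline n$. The union of the events $A_m$ over this class is contained in $\{M_{\underline n}\le b_n\}$. Since $|\underline n|\ge e^{-d/l}|n|$ and $\lambda_n\le2l$, condition \eqref{R} gives
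\[
-\ln P(M_{\underline n}\le b_n)\ge\lambda_n-H\lambda_n\big(1-|\underline n|/|n|\big)\ge\lambda_n-2dH .
\]
The Borel--Cantelli lemma completes this step.

\emph{Step 2: if $\Sigma=\infty$, then $P(A_n\io)=1$.} By independence,
\[
P(A_m\cap A_n)=e^{-\lambda_m-\lambda_n+J},\qquad J=J(m,n)=\sum_{k\le m\wedge n}h_k\big(\max(b_m,b_n)\big).
\]
Let $\lambda_m\le\lambda_n$, $\Delta=\Delta(m,n)$ and $c=2^{-d}/H$. We claim that
\begin{equation}\label{J}
J\le\lambda_m,\qquad J\le H\lambda_ne^{-\Delta},\qquad J\le\lambda_n\big(1-c\min(1,\Delta)\big).
\end{equation}
The first bound is clear. For the others, choose $i$ with $|\ln m_i-\ln n_i|=\Delta$, and let $p\in\{m,n\}$ have the larger $i$th coordinate. Then $e^{-\Delta}p_i$ is an integer, and $J$ is at most the sum of $h_k(b_p)$ over $k\le p$ with $k_i\le e^{-\Delta}p_i$. The upper bound in \eqref{R} gives $J\le H\lambda_pe^{-\Delta}$. Among the indices with $p_j/2<k_j\le p_j$ for all $j$, this sum omits at least
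\[
2^{1-d}|p|\min\big(\tfrac12,1-e^{-\Delta}\big)\ge2^{-d}|p|\min(1,\Delta).
\]
So the lower bound in \eqref{R} gives $J\le\lambda_p(1-c\min(1,\Delta))$. As $\lambda_p\le\lambda_n$, \eqref{J} follows.

Let $S\subset\mathcal R$ be finite, with $\sigma=\sum_{n\in S}e^{-\lambda_n}\ge1$. Fix $m\in S$. We estimate the sum of $e^{-\lambda_n+J(m,n)}$ over $n\in S$ with $\lambda_n\ge\lambda_m$. Write $l$ for the level of $n$, and apply \eqref{count} and \eqref{J} in three ranges.

If $\Delta\ge\ln(l+1)$, then $J\le H$. These terms contribute at most $e^H\sigma$.

The terms with $1<\Delta<\ln(l+1)$ contribute at most
\[
\sum_{l\ge1}\big(2l\ln(l+1)+2\big)^de^{-cl}\le C .
\]

If $\Delta\le1$, the mean of the first and third bounds in \eqref{J} gives $\lambda_n-J\ge\frac12(l-\lambda_m)+\frac c2l\Delta$. Grouping by $j=\lfloor l\Delta\rfloor$, we see that these terms contribute at most
\[
\sum_{l>\lambda_m-1}e^{-(l-\lambda_m)/2}\sum_{j\ge0}(2j+4)^de^{-cj/2}\le C .
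\]

Hence $Z=\sum_{n\in S}\mathbf 1_{A_n}$ satisfies $EZ=\sigma$ and $EZ^2\le2\sigma(e^H\sigma+C)\le C_1\sigma^2$, where $C_1=C_1(d,H)$. By the Cauchy--Schwarz inequality, $P(Z>0)\ge1/C_1$. Since $\Sigma=\infty$, the set $S$ can be chosen outside any given finite set. So $P(A_n\io)\ge1/C_1$.

For fixed $k$, the assumption $P(X_k>b_n)\to0$ and the right continuity of distribution functions give $P(X_k\le\inf_{|n|\ge N}b_n)\to1$ as $N\to\infty$. Thus almost surely $X_k\le b_n$ for all large $|n|$. Removing finitely many variables from all the maxima therefore changes $\{A_n\io\}$ only by a null set. By Kolmogorov's zero--one law this event has probability 1.

\emph{Step 3: $\Sigma$ and \eqref{Klass} converge together.} The general term of \eqref{Klass} is $e^{-\lambda_m}\omega_m(\lambda_m)$. A class of level $l$ with representative $n$ lies in $B(n,l)$. By \eqref{scale} and Lemma~\ref{Lw}, it contributes at most $6^de^{-l}\le Ce^{-\lambda_n}$ to \eqref{Klass}. So \eqref{Klass} converges if $\Sigma<\infty$.

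Conversely, let $n\in\mathcal R$ have level $l\ge2dH$. This excludes only finitely many $n$. Put $Q_n=\{m\in B(n,l):m\ge n\}$. For $m\in Q_n$ we have $b_m\ge b_n$, and \eqref{R} gives
\[
\lambda_m\le\lambda_n+H\lambda_m\big(1-|n|/|m|\big)\le\lambda_n+dH\lambda_m/l .
\]
Hence $\lambda_m\le2\lambda_n\le4l$, and then $\lambda_m\le l+C_2$ with $C_2=1+4dH$. By Lemma~\ref{Lw}, $e^{-\lambda_n}\le\sum_{m\in Q_n}e^{-l}\omega_m(l)$. By \eqref{count}, a given $m$ lies in at most $4^d$ of the sets $Q_n$ with $n$ of level $l$. Using \eqref{scale} and $l/\lambda_m\le1+|l-\lambda_m|$, we get
\begin{align*}
\Sigma&\le C+4^d\sum_m\omega_m(\lambda_m)\sum_{l\ge\lambda_m-C_2}e^{-l}\big(1+|l-\lambda_m|\big)^d\\
&\le C+C\sum_me^{-\lambda_m}\omega_m(\lambda_m).\qedhere
\end{align*}
\end{proof}

The next theorem shows how the dimension and the growth of the scales affect the rate of convergence.

\begin{theorem}\label{T5}
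Let $\psi(x)=c_0|x|^\theta$ and $g(u)=(1+u)^\beta$, where $c_0>0$, $\theta>1$, $\beta\ge0$. Let $X_n=g(u_n)\xi_n$, where the $\xi_n$ are i.i.d.\ and
\[
P(\xi_n>x)\sim A\,\psi(x)^{-\gamma}e^{-\psi(x)},\qquad x\to\infty,
\]
for some $A>0$ and $\gamma\in\mathbb R$. Put $a_n=g(u_n)v(u_n)$, so that $s(u_n)=a_n/(\theta u_n)$. Then almost surely
\begin{gather}
\limsup_{n\to\infty}\frac{Y_n}{s(u_n)\ln u_n}=d-\gamma,\label{up}\\
\liminf_{n\to\infty}\Big(\frac{Y_n}{s(u_n)}+\gamma\ln u_n+\ln\ln u_n\Big)=\ln\frac{A}{d(1+\theta\beta)^d}.\label{low}
\end{gather}
In particular, $Y_n\to0$ a.s.\ if and only if $\beta<1-1/\theta$.
\end{theorem}

\begin{proof}
Write $u=u_n$. We use thresholds $b_n=g(u)v(u+y)$ with $y=y(u)=O(\ln u)$. They satisfy
\begin{equation}\label{by}
\frac{b_n-a_n}{s(u)}=\theta u\big((1+y/u)^{1/\theta}-1\big)=y+o(1),\qquad
P(X_n>b_n)\sim\frac{Au^{-\gamma}e^{-y}}{|n|}.
\end{equation}
For both choices of $y$ below, $b_n\to\infty$ and $b_n$ is non-decreasing for large $|n|$.

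First let $y=c\ln u$ with real $c$. By Lemma~\ref{Ls}, $\sum_nP(X_n>b_n)<\infty$ if and only if $c>d-\gamma$. Now \eqref{up} follows from the Borel--Cantelli lemmas and Lemma~\ref{Lio}.

Next let $y=c-\gamma\ln u-\ln\ln u$. By \eqref{by}, $|n|h_n(b_n)\sim Ae^{-c}\ln u$. For $t\in[0,u]$ put $f_n(t)=-\ln P(\xi_n\le b_n/g(u-t))$, so that $h_k(b_n)=f_n(u-u_k)$ for $k\le n$. Uniformly for bounded $t$,
\[
\psi\big(b_n/g(u-t)\big)=(u+y)\Big(1-\frac t{1+u}\Big)^{-\theta\beta}=u+y+\theta\beta t+o(1).
\]
Hence $f_n(t)/f_n(0)=e^{-\theta\beta t}+o(1)$ uniformly for bounded $t$. This relation is in fact uniform on $[0,u]$. For $\beta=0$ the function $f_n$ is constant, and for $\beta>0$ it is non-negative and non-increasing while $e^{-\theta\beta t}\to0$ as $t\to\infty$. Thus
\[
h_k(b_n)=h_n(b_n)\big((|k|/|n|)^{\theta\beta}+o(1)\big)\quad\text{uniformly in }k\le n .
\]
Summation over $k$ gives
\[
\lambda_n=Ae^{-c}\Big(\prod_{i=1}^dD(n_i)+o(1)\Big)\ln u,\qquad D(N)=\frac1N\sum_{j=1}^N\Big(\frac jN\Big)^{\theta\beta}.
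\]
Here $(1+\theta\beta)^{-1}\le D(N)\le1$, and $D(N)\to(1+\theta\beta)^{-1}$ as $N\to\infty$. The last two displays show that \eqref{R} holds and $\lambda_n\asymp\ln u$, so Theorem~\ref{T4} applies.

Put $\mu=Ae^{-c}(1+\theta\beta)^{-d}$. The terms of \eqref{Klass} are at most $|n|^{-1}u^{-\mu+o(1)}$, and on the set $\Gamma$ of Lemma~\ref{Ls} they are at least $|n|^{-1}u^{-\mu+o(1)}$. So $P(M_n\le b_n\io)$ is 0 for $\mu>d$ and 1 for $\mu<d$. Together with \eqref{by} this proves \eqref{low}.

Finally, by \eqref{up} and \eqref{low} the upper and lower limits of $Y_n/(s(u_n)\ln u_n)$ are $d-\gamma$ and $-\gamma$. They are finite and not both zero. Since $s(u)\asymp u^{\beta+1/\theta-1}$, the last claim follows.
\end{proof}

\section{Theoretical examples}\label{s5}

The first two examples concern the distributions considered in \cite{ADGOV}. The other two illustrate Theorems~\ref{T1} and~\ref{T4}.

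\begin{example}
Let $X_n$ be centered Gaussian with standard deviation $g(u_n)=(1+u_n)^\beta$, $\beta\ge0$. Then \eqref{setting} holds with $\varphi(x)=\psi(x)=x^2/2$, and $s(u)=g(u)/\sqrt{2u}$. The lower tail bound in Theorem~\ref{T3} holds with $\kappa(x)=x^2/2+\ln x$, and
\[
\kappa\big(v(u)-\eps/g(u)\big)=u-\eps/s(u)+O(\ln u).
\]
So for $\beta<1/2$ conditions \eqref{G} and \eqref{K} hold, and $Y_n\to0$ a.s.\ for every such array satisfying (V). For $\beta>0$ this is outside the scope of Proposition~\ref{PA} even under independence.

For independent arrays Theorem~\ref{T5} applies with $\theta=2$, $\gamma=1/2$ and $A=1/(2\sqrt\pi)$. Thus $\beta<1/2$ is also necessary. The limits in \eqref{up} and \eqref{low} are $d-1/2$ and $-\ln\big(2\sqrt\pi\,d(1+2\beta)^d\big)$.
\end{example}

\begin{example}
Let the $X_n$ be i.i.d.\ reflected Weibull variables, that is, symmetric with $P(X_n>x)=\frac12e^{-(x/b)^\theta}$ for $x\ge0$, where $b>0$ and $\theta>1$. Theorem~\ref{T5} with $A=1/2$ and $\beta=\gamma=0$ gives $M_n-b(\ln|n|)^{1/\theta}\to0$ a.s. No estimate of the $\varphi$-subgaussian norm is needed. The limits in \eqref{up} and \eqref{low} are $d$ and $-\ln(2d)$.
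\end{example}

\begin{example}
Let $a_n=\sqrt{2u_n}$ and $\eta>0$. For large $|n|$ let $X_n$ take each of the values $\pm a_n$ with probability
\[
p_n=\frac{(\ln u_n)^\eta}{|n|\sqrt{u_n}},
\]
and let it vanish otherwise. The remaining variables are zero, and all are independent. The computation in the proof of Theorem~\ref{T2} gives $\tau_\varphi(X_n)\le1$ for $\varphi(x)=x^2/2$. The tails have no common positive lower bound, so the two-sided statement of Proposition~\ref{PA} does not apply. We show that $Y_n\to0$ a.s.\ if and only if $\eta>1$.

The series \eqref{S1} vanishes. Let $\Lambda_n$ be the sum of $p_k$ over $k\le n$ with $u_n-u_k\le\eps a_n-\eps^2/2$. For large $|n|$,
\[
e^{-2\Lambda_n}\le P(M_n<a_n-\eps)\le e^{-\Lambda_n}.
\]
Let $n_i$ be the largest coordinate of $n$. Summing over $n_ie^{-\eps a_n/2}\le k_i\le n_i$ and $n_j/2<k_j\le n_j$, $j\ne i$, we get $\Lambda_n\ge C^{-1}\eps(\ln u_n)^\eta$. The weights in \eqref{S2} are at most $|n|^{-1}$, so \eqref{S2} holds for $\eta>1$ by Lemma~\ref{Ls}. For $n=(N,1,\dots,1)$ the weight is $(N\sqrt{2\ln N})^{-1}$ and $\Lambda_n\sim\sqrt2\,\eps(\ln\ln N)^\eta$. Hence for $\eta\le1$ the series in \eqref{S2} diverges when $\eps\le1/6$. Theorem~\ref{T1} gives the claim.
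\end{example}

\begin{example}
Let the $X_n$ be i.i.d.\ with a continuous distribution function. For large $|n|$ let $b_n$ be the least number for which
\[
\lambda_n=d\ln\ln|n|+c\ln\ln\ln|n| .
\]
The terms of \eqref{Klass} are $O\big(|n|^{-1}u_n^{-d}(\ln u_n)^{d-c}\big)$, and they have exactly this order on $\Gamma$. By Theorem~\ref{T4} and Lemma~\ref{Ls}, $P(M_n\le b_n\io)$ equals 0 for $c>d+1$ and 1 for $c\le d+1$. For $d=1$ this is the classical boundary $c=2$, see \cite{RS}.
\end{example}

\section{Conclusions and open problems}\label{s6}

For regular centerings and arrays satisfying (M), the almost sure convergence of centered running maxima is characterized by two series. For $\varphi$-subgaussian arrays satisfying \eqref{growth} and (V), the integral conditions of \cite{ADGOV} are replaced by \eqref{G} and \eqref{K}. These do not depend on $d$ and are sharp in the sense of Theorems~\ref{T2} and~\ref{T3}(ii). The dimension does enter the exact rates, which were found for independent arrays.

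The following questions are not settled here:

- an explicit criterion for centerings that violate \eqref{reg},

- lower classes for dependent arrays,

- non-rectangular windows and fields with a continuous parameter.

\begin{thebibliography}{99}

\bibitem{AM} K.~S. Akbash, I.~K. Matsak, One improvement of the law of the iterated logarithm for the maximum scheme, \emph{Ukrainian Math. J.} 64 (2013), 1290--1296.

\bibitem{ADGOV} N. Al Hayek, I. Donhauzer, R. Giuliano, A. Olenko, A. Volodin, Asymptotics of running maxima for $\varphi$-subgaussian random double arrays, arXiv:2101.06366 (2021).

\bibitem{BN} O. Barndorff-Nielsen, On the limit behaviour of extreme order statistics, \emph{Ann. Math. Statist.} 34 (1963), 992--1002.

\bibitem{Br} R.~C. Bradley, On the spectral density and asymptotic normality of weakly dependent random fields, \emph{J. Theoret. Probab.} 5 (1992), 355--373.

\bibitem{BK} V.~V. Buldygin, Yu.~V. Kozachenko, \emph{Metric Characterization of Random Variables and Random Processes}, Amer. Math. Soc., Providence, 2000.

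\bibitem{GNV} R. Giuliano, T. Ngamkham, A. Volodin, On the asymptotic behavior of the sequence and series of running maxima from a real random sequence, \emph{Statist. Probab. Lett.} 83 (2013), 534--542.

\bibitem{HH} L. de Haan, A. Hordijk, The rate of growth of sample maxima, \emph{Ann. Math. Statist.} 43 (1972), 1185--1196.

\bibitem{K84} M.~J. Klass, The minimal growth rate of partial maxima, \emph{Ann. Probab.} 12 (1984), 380--389.

\bibitem{K85} M.~J. Klass, The Robbins--Siegmund series criterion for partial maxima, \emph{Ann. Probab.} 13 (1985), 1369--1370.

\bibitem{Li} M.~Z.~F. Li, Stability of maxima of random variables with multidimensional indices, \emph{Extremes} 7 (2004), 135--147.

\bibitem{Pi} J. Pickands III, An iterated logarithm law for the maximum in a stationary Gaussian sequence, \emph{Z. Wahrsch. Verw. Gebiete} 12 (1969), 344--353.

\bibitem{Pr} Yu.~V. Prokhorov, On the strong law of large numbers, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 14 (1950), 523--536.

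\bibitem{RT} S.~I. Resnick, R.~J. Tomkins, Almost sure stability of maxima, \emph{J. Appl. Probab.} 10 (1973), 387--401.

\bibitem{RS} H. Robbins, D. Siegmund, On the law of the iterated logarithm for maxima and minima, \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~3, 1972, 51--70.

\end{thebibliography}
\end{document}
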